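\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The fractional gradient method beyond monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hai and Rosenfeld proposed tuning the order $\alpha$ of a $\psi$-Caputo gradient method. We show that lowering the order enlarges the class of problems that the method solves globally. Let $F$ be a Lipschitz field with a zero, for instance the gradient field of a min-max problem or a game, and suppose that
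$\langle F(x)-F(y),x-y\rangle\geq-c\|F(x)-F(y)\|\|x-y\|$.
If $\alpha<1$ and $c\leq\cos^2(\alpha\pi/2)$, then $F$ tends to zero along every trajectory. If $F$ also has a Lipschitz inverse, every trajectory converges at the Mittag-Leffler rate. Each $c<1$ is thus covered by a suitable order. It follows that the uniform Markus--Yamabe conjecture, which is false at order one, holds at small orders, and that projected fractional gradient play of small order converges in every uniform $P$-game. The condition $c<\cos(\alpha\pi/2)$ from the linear theory turns out to be insufficient. An explicit scheme converges on the infinite horizon, and a restarted version reaches residual $\varepsilon$ with $O(\varepsilon^{-1/\alpha})$ evaluations of $F$. For a well-chosen order, this exponent is within a factor $\sqrt2$ of the best possible for any deterministic method.
\end{abstract}

\maketitle

\section{Introduction}

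\subsection{Optimization problems and games}
Suppose that $n$ agents control the blocks of a vector $x=(x_1,\dots,x_n)\in\R^d$, and that agent $i$ minimizes a differentiable function $f_i(x)$ over $x_i$. The first-order conditions read
\begin{equation}\label{problem}
F(x)=0,\qquad F\triangleq(\nabla_{x_1}f_1,\dots,\nabla_{x_n}f_n).
\end{equation}
One agent gives unconstrained minimization, and two agents with $f_2=-f_1$ give a min-max problem. The continuous gradient method $z'=-F(z)$ solves \eqref{problem} when $F$ is strongly monotone. Otherwise it can fail on very simple problems. For example, take
\begin{equation}\label{cyclic}
f_i(x)=\tfrac12x_i^2+3x_ix_{i+1},\qquad i\in\mathbb Z/3\mathbb Z.
\end{equation}
Each agent has a strongly convex problem and the equilibrium is unique. Yet $F$ has two eigenvalues with real part $-1/2$, so almost every trajectory diverges.

We work with general maps $F:\R^d\to\R^d$ that satisfy, for some $c\in[0,1)$,
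\begin{equation}\label{angle}
\inner{F(x)-F(y)}{x-y}\geq-c\norm{F(x)-F(y)}\norm{x-y},\qquad\forall x,y\in\R^d.
\end{equation}
We call such a map \emph{$c$-angle-bounded}. The case $c=0$ is monotonicity. For $c$ near $1$, the condition only prevents an increment of $F$ from pointing almost exactly against the increment of $x$. Angle bounds of this type appear in feedback theory \cite{CZK} and in nonmonotone circuit models \cite{QESP}. For a single $\mathcal C^2$ objective, \eqref{angle} is equivalent to convexity, so the new cases are min-max problems, games and other fields without a potential.

Two known relaxations of monotonicity are special cases of \eqref{angle}. Alacaoglu, Kim and Wright \cite{AKW} obtain complexity $\widetilde O(1/\varepsilon)$ for $L$-Lipschitz maps when the left side of \eqref{angle} is at least $-r\norm{F(x)-F(y)}^2$ with $r<1/L$. This implies \eqref{angle} with $c=rL$. Gadjov and Pavel \cite{GP} allow the lower bound $-r\norm{x-y}^2$ when $F^{-1}$ is $1/m$-Lipschitz and $r<m$. This implies \eqref{angle} with $c=r/m$. Both conditions permit markedly obtuse angles only at one scale of $\norm{F(x)-F(y)}/\norm{x-y}$, whereas \eqref{angle} permits them at all scales. For instance, if $U$ is a plane rotation through an angle in $(\pi/2,\pi)$ and $s>0$ is small, then $U\oplus sU$ violates both conditions and satisfies \eqref{angle} with $c$ independent of $s$.

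\subsection{Fractional calculus}
Hai and Rosenfeld \cite{HR} studied the method
\begin{equation}\label{flow}
{}^C\!D^\alpha_{\ell,\psi}z(t)=-\beta F(z(t)),\qquad z(\ell)=z_0,
\end{equation}
where $\beta>0$, $F=\nabla f$ and $f$ is convex. They proved convergence rates, gave a numerical scheme with a short-time error bound, and concluded from experiments that $\alpha$ and $\psi$ are useful tuning parameters. They named constraints, discrete-time methods and long time horizons as directions for further work. For the theory and numerics of convex time-fractional gradient flows, see also \cite{LL,LS}.

The weight $\psi$ changes only the clock (see Section \ref{sec-frac}). The order has a different effect, which is well understood for linear maps. By Matignon's theorem \cite{Mat}, \eqref{flow} is asymptotically stable for a linear $F$ exactly when all eigenvalues are nonzero and satisfy $|\arg\lambda|<\pi-\alpha\pi/2$. For invertible linear maps satisfying \eqref{angle}, the sharp condition is therefore
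\begin{equation}\label{linear}
c<\cos(\alpha\pi/2).
\end{equation}
Linearization carries Matignon's theorem to a neighborhood of an equilibrium \cite{CDST}. Global results for fields far from a linear map usually rest on a convex Lyapunov function $V$ and the inequality ${}^C\!D^\alpha V(z)\leq\inner{\nabla V(z)}{{}^C\!D^\alpha z}$; see \cite{ADG,TT,HR}. The resulting hypotheses do not involve $\alpha$, and they make $V$ a Lyapunov function for $z'=-F(z)$ as well. This approach cannot show that a fractional method succeeds where the ordinary one fails.

\subsection{Aim and Content}
Our aim is a global nonlinear counterpart of Matignon's theorem. For $0<\alpha<1$, put
\begin{equation}\label{calpha}
c_\alpha\triangleq\cos^2(\alpha\pi/2)\sqrt{\Gamma(2-\alpha)\Gamma(2+\alpha)}.
\end{equation}
Theorems \ref{thm-general} and \ref{thm-main} show that \eqref{flow} solves \eqref{problem} from every initial point when $c<c_\alpha$. The threshold does not depend on the dimension or on any condition number, and $c_\alpha\to1$ as $\alpha\to0$. We know of no earlier global convergence theorem for the whole class \eqref{angle} with $c>0$.

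The proof applies \eqref{angle} to all pairs of points on one trajectory. After integration, this compares three fractional Sobolev seminorms, and $c_\alpha$ comes from their normalizing constants. Using all pairs of times is the idea behind the multipliers of Zames and Falb \cite{ZF} for monotone nonlinearities. We pass from an estimate on the whole line to the initial value problem by a homotopy, following Megretski and Rantzer \cite{MR}.

Section \ref{sec-pre} collects the assumptions and standard facts, and Section \ref{sec-aux} proves the main estimates. Section \ref{sec-flow} contains the convergence theorems, with applications to the Markus--Yamabe problem and to constrained games. Section \ref{sec-order} shows that \eqref{linear} is not sufficient for nonlinear maps. Section \ref{sec-num} treats an explicit scheme and gives upper and lower complexity bounds. Section \ref{sec-concl} states what remains open.

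\subsection{Notations}
The Euclidean inner product and norm are $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$, and complex spaces are regarded as real Euclidean spaces. We write $L^2=L^2(\R;\R^d)$, with norm $\norm{\cdot}_2$, and $\hat u(\omega)=\int e^{-\ii\omega t}u(t)\,dt$. The indicator of a set $J$ is $\one_J$. Throughout, $0<\alpha<1$, $0\leq c<1$, and
\[
\sigma\triangleq\frac{1-\alpha}2,\quad\rho\triangleq\frac{1+\alpha}2,\quad\gamma\triangleq\cos\frac{\alpha\pi}2,\quad\delta\triangleq\sqrt{1-c^2},\quad a\triangleq\frac2\pi\arccos c.
\]
Unless we say otherwise, $C$ is a constant that depends only on $\alpha$ and $c$ and may change from line to line.

\section{Preliminaries}\label{sec-pre}

\subsection{Angle-bounded maps}
The three conditions below play the roles of smoothness, convexity and strong convexity.

\begin{asu}\label{asu-F}
The map $F:\R^d\to\R^d$ is
\begin{enumerate}
\item $L$-Lipschitz;
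\item $c$-angle-bounded;
\item $m$-expansive, that is, $\norm{F(x)-F(y)}\geq m\norm{x-y}$ for all $x,y$, where $m>0$.
\end{enumerate}
\end{asu}

\begin{asu}\label{asu-zero}
There is a point $y_*$ with $F(y_*)=0$.
\end{asu}

A continuous expansive map has closed range, and its range is open by invariance of domain. Hence Assumption \ref{asu-F}(1,3) implies that $y_*$ exists and is unique. We write $R\triangleq\norm{z_0-y_*}$.

\begin{lem}\label{lem-angle}
A map $F$ is $c$-angle-bounded if and only if $F+\mu I$ is $\delta\mu$-expansive for every $\mu>0$. In that case $F+\mu I$ is $c$-angle-bounded for every $\mu\geq0$, and it is $\delta m$-expansive if $F$ is $m$-expansive.
\end{lem}
\begin{proof}
Let $u,v$ be nonzero vectors forming an angle $\theta$. The distance from $-v$ to the ray through $u$ is $\norm v$ if $\theta\leq\pi/2$, and $\norm v\sin\theta$ otherwise. Thus $\inner uv\geq-c\norm u\norm v$ if and only if $\norm{su+v}\geq\delta\norm v$ for all $s>0$. This equivalence is trivial if $u$ or $v$ vanishes. Taking $u=F(x)-F(y)$ and $v=x-y$ gives the first assertion, which implies the second. Exchanging $u$ and $v$ gives the third.
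\end{proof}

Condition \eqref{linear} says that $\alpha<a$. Our condition loses at most a factor $\sqrt2$ in the order.

\begin{lem}\label{lem-order}
We have $c_\alpha>\gamma^2$. Moreover, $c<c_\alpha$ whenever $\alpha\leq a/\sqrt2$, and in particular whenever $\alpha\leq\delta/3$.
\end{lem}
\begin{proof}
Strict log-convexity of $\Gamma$ gives $c_\alpha>\gamma^2\Gamma(2)=\gamma^2$. If $\alpha\leq a/\sqrt2$, then $u_j\triangleq\alpha^2/(2j-1)^2\leq1/2$, and the product formula for the cosine gives
\[
c\leq\cos(\sqrt2\,\alpha\pi/2)=\prod_{j\geq1}(1-2u_j)\leq\prod_{j\geq1}(1-u_j)^2=\gamma^2.
\]
Finally, $a=\frac2\pi\arcsin\delta\geq2\delta/\pi$, so $a/\sqrt2>\delta/3$.
\end{proof}

\subsection{Fractional calculus}\label{sec-frac}
The following assumption is in force throughout.

\begin{asu}
The weight $\psi:[\ell,\infty)\to\R$ is of class $\mathcal C^1$, with $\psi'>0$ and $\psi(t)\to\infty$.
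\end{asu}

Put $\Psi(t)\triangleq\psi(t)-\psi(\ell)$. As in \cite{HR}, \eqref{flow} is equivalent to
\[
z(t)=z_0-\frac\beta{\Gamma(\alpha)}\int_\ell^t(\psi(t)-\psi(s))^{\alpha-1}\psi'(s)F(z(s))\,ds,
\]
and we always understand equations in this integral form. Taking $(\beta L)^{1/\alpha}\Psi(t)$ as the new time and $F/L$ as the new field reduces the equation to the \emph{normalized case}
\[
\psi(t)=t,\qquad\ell=0,\qquad\beta=L=1.
\]
This leaves $c$ unchanged and replaces $m$ by $m/L$.

For $r\geq0$ and $u\in L^2$, let $[u]_r^2\triangleq\frac1{2\pi}\int|\omega|^{2r}\norm{\hat u(\omega)}^2d\omega$ and $H^r\triangleq\{u\in L^2:[u]_r<\infty\}$. We recall three facts from \cite{DPV}. For $0<r<1$,
\begin{equation}\label{gagliardo}
[u]_r^2=\kappa_r\iint_{\R^2}\frac{\norm{u(t)-u(s)}^2}{|t-s|^{1+2r}}\,dt\,ds,\qquad\kappa_r=\frac{\Gamma(1+2r)\sin\pi r}{2\pi}.
\end{equation}
For $u\in H^\sigma$,
\begin{equation}\label{sobolev}
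\norm u_{L^{2/\alpha}}\leq C[u]_\sigma.
\end{equation}
Every $u\in H^\rho$ is continuous, and on each bounded interval $J$,
\begin{equation}\label{morrey}
\sup_{t,s\in J}\norm{u(t)-u(s)}^2\leq C|J|^\alpha\iint_{J^2}\frac{\norm{u(t)-u(s)}^2}{|t-s|^{2+\alpha}}\,dt\,ds.
\end{equation}
By \eqref{gagliardo}, composition with a Lipschitz map that fixes $0$ preserves $H^r$ for $0\leq r<1$.

Let $\partial^\alpha:H^\alpha\to L^2$ be the Fourier multiplier $(\ii\omega)^\alpha$. Its symbol has modulus $|\omega|^\alpha$ and real part $\gamma|\omega|^\alpha$. If $v\in H^\alpha$ and $\chi$ is a compactly supported Lipschitz function, Marchaud's formula \cite{SKM} and density give
\begin{equation}\label{commutator}
\partial^\alpha(\chi v)(t)=\chi(t)\partial^\alpha v(t)+\frac\alpha{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{\chi(t)-\chi(s)}{(t-s)^{1+\alpha}}v(s)\,ds.
\end{equation}

Call a function \emph{causal} if it vanishes on some half-line $(-\infty,b)$. For causal $w$, put
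\[
I^\alpha w(t)\triangleq\frac1{\Gamma(\alpha)}\int_{-\infty}^t(t-s)^{\alpha-1}w(s)\,ds.
\]
By the Paley--Wiener theorem, $\partial^\alpha$ preserves causality, and causal functions $v,w\in L^2$ satisfy $v=I^\alpha w$ if and only if $v\in H^\alpha$ and $\partial^\alpha v=w$.

Let $G$ be Lipschitz with $G(0)=0$, and let $h\in L^2_{\rm loc}$ be causal. By Picard iteration, the equation
\begin{equation}\label{causal}
v=I^\alpha(h-G(v))
\end{equation}
has a unique causal solution in $L^2_{\rm loc}$, which we call the \emph{response} of $G$ to $h$. Uniqueness also holds on each half-line $(-\infty,T)$, so the response before time $T$ depends only on $h$ before time $T$. The response is continuous if $h$ is locally bounded.

Finally, let $\calE_\alpha$ be the Mittag-Leffler function, and put $E(t)\triangleq\calE_\alpha(-t^\alpha)$ and $k\triangleq-E'$ for $t>0$. The following facts about functions on $[0,\infty)$ are standard \cite{Die,GKMR}. We have $E=1-I^\alpha E$, and $v=I^\alpha(w-v)$ is equivalent to $v=k*w$. Moreover,
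\begin{equation}\label{ML}
E(t)\asymp(1+t)^{-\alpha},\qquad k(t)\asymp\min\{t^{\alpha-1},t^{-1-\alpha}\},\qquad\int_0^\infty k=1.
\end{equation}
Gronwall's inequality states that if $u\geq0$ is continuous and $u\leq I^\alpha(u+\varepsilon)$, then $u(t)\leq\varepsilon\calE_\alpha(t^\alpha)$.

\section{Auxiliary results}\label{sec-aux}
In this section $G$ is $L$-Lipschitz and $c$-angle-bounded, with $G(0)=0$ and $c<c_\alpha$.

\subsection{An inequality for pairs of times}
The next result takes the place of the chain rule inequality. It is important that its constant does not depend on $L$.

\begin{prop}\label{prop-key}
There is $K=K(\alpha,c)$ with the following property. If $v\in H^\alpha$ and $h\triangleq\partial^\alpha v+G(v)\in H^\sigma$, then $v\in H^\rho$ and
\[
[v]_\rho+[G(v)]_\sigma\leq K[h]_\sigma.
\]
\end{prop}
\begin{proof}
Put $g=G(v)$. If $v\in H^r$ with $0\leq r\leq\sigma$, then $\partial^\alpha v=h-g\in H^r$, so $v\in H^{r+\alpha}$. After finitely many steps, $v$ and $g$ belong to $H^{\sigma+\alpha}=H^\rho$.

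Consider the bilinear form
\[
B(u,w)\triangleq\frac1{2\pi}\operatorname{Re}\int|\omega|\,\hat u(\omega)\cdot\overline{\hat w(\omega)}\,d\omega.
\]
Since $\sigma+\rho=1$ and $2\rho=1+\alpha$, we have
\[
B(h,v)\leq[h]_\sigma[v]_\rho,\qquad B(\partial^\alpha v,v)=\gamma[v]_\rho^2.
\]
Polarizing \eqref{gagliardo} at $r=1/2$, and then using \eqref{angle} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
B(g,v)&=\kappa_{1/2}\iint\frac{\inner{g(t)-g(s)}{v(t)-v(s)}}{|t-s|^2}\,dt\,ds\\
&\geq-c\,\kappa_{1/2}\iint\frac{\norm{g(t)-g(s)}}{|t-s|^{1/2+\sigma}}\cdot\frac{\norm{v(t)-v(s)}}{|t-s|^{1/2+\rho}}\,dt\,ds\\
&\geq-\frac{c\,\kappa_{1/2}}{\sqrt{\kappa_\sigma\kappa_\rho}}[g]_\sigma[v]_\rho
=-\frac{c\gamma}{c_\alpha}[g]_\sigma[v]_\rho.
\end{align*}
The last step uses $\sin\pi\sigma=\sin\pi\rho=\gamma$. The equation gives $[g]_\sigma\leq[v]_\rho+[h]_\sigma$. Therefore
\[
\gamma[v]_\rho^2=B(h,v)-B(g,v)\leq\Big(1+\frac{c\gamma}{c_\alpha}\Big)[h]_\sigma[v]_\rho+\frac{c}{c_\alpha}\gamma[v]_\rho^2.
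\]
As $c<c_\alpha$, this bounds $[v]_\rho$, and hence $[g]_\sigma$, by a multiple of $[h]_\sigma$.
\end{proof}

\subsection{Square-integrable responses}
For the rest of this section $G$ is also $m$-expansive, and constants may depend on $L$ and $m$.

\begin{prop}\label{prop-L2}
There is $\Lambda=\Lambda(\alpha,c,L,m)$ such that
\[
\norm v_2\leq\Lambda\norm{\partial^\alpha v+G(v)}_2,\qquad\forall v\in H^\alpha.
\]
\end{prop}
\begin{proof}
Put $h=\partial^\alpha v+G(v)$. We first correct $v$ so that the right-hand side becomes smooth. Let $Q$ be the Fourier projection onto $\{|\omega|^\alpha\leq2L\}$. The symbol of $\partial^\alpha+2LQ$ has modulus at least $2L$. Hence
\[
e\mapsto(\partial^\alpha+2LQ)^{-1}\big(h-G(v)+G(v-e)\big)
\]
is a contraction of $L^2$ with constant $1/2$. Its fixed point $e$ lies in $H^\alpha$ and satisfies $\norm e_2\leq\norm h_2/L$. The function $w=v-e$ solves
\[
\partial^\alpha w+G(w)=2LQe.
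\]
Proposition \ref{prop-key} gives $[w]_\rho\leq C[Qe]_\sigma\leq C\norm h_2$. Since $\alpha<\rho$, we have $|\omega|^\alpha\leq m/2+C|\omega|^\rho$, and so
\[
m\norm w_2\leq\norm{G(w)}_2\leq2\norm h_2+[w]_\alpha\leq C\norm h_2+\frac m2\norm w_2.
\]
This bounds $w$, and therefore $v=w+e$.
\end{proof}

So far we have assumed that $v\in L^2$. We now prove this for responses.

\begin{prop}\label{prop-causal}
The response of $G$ to any causal $h\in L^2$ belongs to $H^\alpha$ and satisfies $\partial^\alpha v+G(v)=h$.
\end{prop}
\begin{proof}
By \eqref{causal}, it suffices to show that $v\in L^2$. By Lemma \ref{lem-angle}, the maps $G_\mu=G+\mu I$ with $0\leq\mu\leq2L$ are $3L$-Lipschitz, $c$-angle-bounded and $\delta m$-expansive. Proposition \ref{prop-L2} thus holds for all of them with one constant $\Lambda$. Call $\mu$ \emph{good} if the response of $G_\mu$ to every causal $h\in L^2$ lies in $L^2$.

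The value $2L$ is good. Indeed, $v\mapsto(\partial^\alpha+2L)^{-1}(h-G(v))$ is a contraction of the space of $L^2$ functions that vanish on a given half-line $(-\infty,b)$ on which $h$ vanishes.

Let $\mu$ be good, let $\mu'\in[0,2L]$ satisfy $|\mu-\mu'|\leq1/(2\Lambda)$, and let $v$ be the response of $G_{\mu'}$ to $h$. Put $v_T=\one_{(-\infty,T)}v$. Before time $T$, the function $v$ agrees with the response of $G_\mu$ to $h+(\mu-\mu')v_T$. That response lies in $L^2$, hence in $H^\alpha$, so
\[
\norm{v_T}_2\leq\Lambda\norm h_2+\tfrac12\norm{v_T}_2.
\]
Letting $T\to\infty$ shows that $\mu'$ is good. Finitely many such steps lead from $2L$ to $0$.
\end{proof}

\subsection{A pointwise estimate}
We first localize Proposition \ref{prop-L2} in time.

\begin{lem}\label{lem-weight}
If $v\in H^\alpha$ and $h=\partial^\alpha v+G(v)$, then
\[
\int\frac{\norm{v(s)}^2}{(1+|t-s|)^{1+\alpha}}\,ds\leq C\int\frac{\norm{h(s)}^2}{(1+|t-s|)^{1+\alpha}}\,ds,\qquad\forall t\in\R.
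\]
\end{lem}
\begin{proof}
By translation we may center the weight at $0$. For $r\geq0$, let $\chi_r(s)=\min\{1,(r+1-|s|)_+\}$, and apply Proposition \ref{prop-L2} to $\chi_rv$. The difference $G(\chi_rv)-\chi_rG(v)$ vanishes unless $r<|s|<r+1$, and its norm is at most $2L\norm v$. Also,
\[
\int|\chi_r(t)-\chi_r(s)|\,|t-s|^{-1-\alpha}\,ds\leq C
\]
uniformly in $r$ and $t$. Thus \eqref{commutator} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cutoff}
\begin{split}
\int_{|s|\leq r}\norm v^2\leq{}&C\int\chi_r\norm h^2+C\int_{r<|s|<r+1}\norm v^2\\
&+C\iint\frac{|\chi_r(t)-\chi_r(s)|}{|t-s|^{1+\alpha}}\norm{v(s)}^2\,dt\,ds.
\end{split}
\end{equation}
For $N\geq1$, put $W(s)=(1+|s|/N)^{-1-\alpha}$. We integrate \eqref{cutoff} against the probability measure $d\nu=-W'(r)\,dr$ on $(0,\infty)$. The function
\[
\widetilde W(s)\triangleq\int\chi_r(s)\,d\nu(r)=\int_0^1W((|s|-u)_+)\,du
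\]
satisfies $\widetilde W\leq CW$ and $|\widetilde W'|\leq CW/N$. Also, $\nu\{r:r<|s|<r+1\}\leq CW(s)/N$. For fixed $t$ and $s$, the difference $\chi_r(t)-\chi_r(s)$ does not change sign with $r$, so its absolute value integrates to $|\widetilde W(t)-\widetilde W(s)|$. We claim that
\[
\int\frac{|\widetilde W(t)-\widetilde W(s)|}{|t-s|^{1+\alpha}}\,dt\leq CN^{-\alpha}W(s).
\]
For $|t-s|\leq N$, the numerator is at most $CW(s)|t-s|/N$. For $|t-s|>N$, use $|t-s|^{-1-\alpha}\leq CN^{-1-\alpha}W(t-s)$, together with $\int W\leq CN$ and $W*W\leq CNW$. This proves the claim. Altogether,
\[
\int W\norm v^2\leq C\int W\norm h^2+CN^{-\alpha}\int W\norm v^2,
\]
with $C$ independent of $N$. Fix $N$ so large that the last term can be absorbed.
\end{proof}

\begin{prop}\label{prop-point}
Let $L=1$, and let $h$ be locally bounded and vanish on $(-\infty,0)$. Then the response $v$ of $G$ to $h$ satisfies
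\[
\norm{v(t)}^2\leq C\big(k*\norm h^2\big)(t),\qquad\forall t>0.
\]
\end{prop}
\begin{proof}
We have $v=k*(h+v-G(v))$. Since $k$ is a probability density, Jensen's inequality gives
\[
\norm v^2\leq2\,k*\norm h^2+8\,k*\norm v^2.
\]
By \eqref{ML}, the convolution powers satisfy $k^{*j}(t)\leq C_j\min\{t^{j\alpha-1},t^{-1-\alpha}\}$. For the second bound, note that one of the $j$ arguments is at least $t/j$. Hence $k^{*j}\leq C_j'k$, and $k^{*n}(t)\leq C(1+t)^{-1-\alpha}$ for $n=\lceil1/\alpha\rceil$. Iterating the inequality $n$ times, we get
\[
\norm{v(t)}^2\leq C\big(k*\norm h^2\big)(t)+C\int_0^t\frac{\norm{v(s)}^2}{(1+t-s)^{1+\alpha}}\,ds.
\]
Replacing $h$ by $\one_{[0,t]}h$ does not change $v$ on $[0,t]$. Proposition \ref{prop-causal}, Lemma \ref{lem-weight} and \eqref{ML} then bound the last integral by $C(k*\norm h^2)(t)$.
\end{proof}

\section{Gradient methods of Caputo type}\label{sec-flow}

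\subsection{The case of angle-bounded $F$}
Here the zeros of $F$ may be degenerate and need not be isolated.

\begin{thm}\label{thm-general}
Suppose that $F$ satisfies Assumptions \ref{asu-F}(1,2) and \ref{asu-zero}, with $c<c_\alpha$. Then every solution of \eqref{flow} satisfies $F(z(t))\to0$ and
\[
\Big(\int_\ell^\infty\norm{F(z(t))}^{2/\alpha}\psi'(t)\,dt\Big)^\alpha\leq\frac{CLR^2}\beta.
\]
In particular, $\min_{\ell\leq s\leq t}\norm{F(z(s))}^2\leq CLR^2/(\beta\Psi(t)^\alpha)$.
\end{thm}
\begin{proof}
We work in the normalized case, with $y_*=0$. For $0<\mu\leq1$, the map $G=F+\mu I$ is $2$-Lipschitz, $c$-angle-bounded and expansive. Let $z_\mu$ solve \eqref{flow} with $G$ in place of $F$.

We give this trajectory an artificial past that starts at the equilibrium. Fix $T>0$. Let $\phi$ be the continuous function that equals $1$ on $[0,T]$, vanishes outside $(-1,T+1)$, and is affine on the two remaining intervals. Put
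\begin{equation}\label{past}
h\triangleq(\partial^\alpha\phi)z_0+\one_{(-1,0)}G(\phi z_0).
\end{equation}
Since $|\hat\phi(\omega)|\leq4\min\{|\omega|^{-1},|\omega|^{-2}\}$, we have $[\partial^\alpha\phi]_\sigma=[\phi]_\rho\leq C$ uniformly in $T$. On $(-1,0)$, the function $G(\phi z_0)$ is bounded by $2R$ and is $2R$-Lipschitz. As $\sigma<1/2$, \eqref{gagliardo} now shows that $h\in H^\sigma$ and $[h]_\sigma\leq CR$.

Because $I^\alpha\partial^\alpha\phi=\phi$, the response $v$ of $G$ to $h$ equals $\phi z_0$ before time $0$ and equals $z_\mu$ on $[0,T]$. Propositions \ref{prop-causal} and \ref{prop-key} give $[v]_\rho+[G(v)]_\sigma\leq CR$. By \eqref{sobolev} and \eqref{morrey},
\begin{equation}\label{holder}
\norm{G(z_\mu)}_{L^{2/\alpha}(0,T)}\leq CR,\qquad\norm{z_\mu(t)-z_\mu(s)}\leq CR|t-s|^{\alpha/2}\quad(s,t\in[0,T]).
\end{equation}
The constants do not depend on $\mu$ or $T$. By Gronwall's inequality, $z_\mu\to z$ uniformly on $[0,T]$ as $\mu\to0$. So \eqref{holder} holds for $F$ and $z$ on all of $[0,\infty)$. Undoing the normalization gives the integral bound. Finally, $F(z(\cdot))$ is uniformly continuous and lies in $L^{2/\alpha}$, so it tends to zero.
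\end{proof}

\subsection{The case of expansive $F$, with perturbations}
The next theorem is our main result.

\begin{thm}\label{thm-main}
Suppose that $F$ satisfies Assumption \ref{asu-F}(1--3), with $c<c_\alpha$. There is a constant $C_1$, depending only on $\alpha$, $c$ and $L/m$, for which the following hold.
\begin{enumerate}
\item For every $z_0\in\R^d$, the solution of \eqref{flow} satisfies
\[
\norm{z(t)-y_*}\leq C_1\norm{z_0-y_*}\,\calE_\alpha\big(-\beta m\Psi(t)^\alpha\big),\qquad\forall t\geq\ell.
\]
\item If $p$ is measurable and locally bounded, every solution of ${}^C\!D^\alpha_{\ell,\psi}z=-\beta F(z)+p$ satisfies
\[
\limsup_{t\to\infty}\norm{z(t)-y_*}\leq\frac{C_1}{\beta m}\limsup_{t\to\infty}\norm{p(t)}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We treat the perturbed equation in the normalized case, with $y_*=0$. Constants may depend on $m$. Put $v=z-Ez_0$ for $t\geq0$, and extend $v$ by zero. Since $E=1-I^\alpha E$, the function $v$ is the response of $F$ to
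\[
h=\one_{[0,\infty)}\big(Ez_0+F(v)-F(z)+p\big),\qquad\norm h\leq2RE+\norm p.
\]
Splitting the convolution at $t/2$ and using \eqref{ML} and $E\leq1$, we find for $t\geq1$ that
\[
(k*E^2)(t)\leq E(t/2)^2+Ct^{-1-\alpha}\int_0^{t/2}E\leq Ct^{-2\alpha}.
\]
As $k*E^2\leq1$, it follows that $k*E^2\leq CE^2$ everywhere. Proposition \ref{prop-point} therefore gives
\begin{equation}\label{iss}
\norm{z(t)}^2\leq CR^2E(t)^2+C\big(k*\norm p^2\big)(t).
\end{equation}
In the original variables, $E$ becomes $\calE_\alpha(-\beta L\Psi^\alpha)$ and $p$ is divided by $\beta L$. Both assertions follow, since $m\leq L$ and $k$ is a probability density.
\end{proof}

\begin{rem}
The rate $\Psi(t)^{-\alpha}$ in the first assertion cannot be improved for any nonconstant solution; see \cite{CTT}.
\end{rem}

\subsection{The Markus--Yamabe problem}
Markus and Yamabe \cite{MY} asked whether an equilibrium is globally attracting when the Jacobian of the vector field is a stable matrix at every point. For ordinary differential equations the answer is negative, even if the Jacobians lie in a compact set of stable matrices. Indeed, the system of Bernat and Llibre \cite{BL} in $\R^4$ has a periodic orbit, and its single scalar nonlinearity can be made affine outside a bounded interval without affecting that orbit. At small orders this uniform version of the problem has a positive answer, under a much weaker spectral condition.

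\begin{cor}\label{cor-MY}
Let $\mathcal M$ be a compact set of real $d\times d$ matrices, none of which has an eigenvalue in $(-\infty,0]$. There is $\alpha_0=\alpha_0(\mathcal M)>0$ with the following property. If $F\in\mathcal C^1$ satisfies $DF(x)\in\mathcal M$ for all $x$, and if $\alpha\leq\alpha_0$, then $F$ has a unique zero, and every solution of \eqref{flow} converges to it as in Theorem \ref{thm-main}.
\end{cor}
\begin{proof}
By compactness,
\[
M\triangleq\sup\{(1+\mu)\norm{(A+\mu I)^{-1}}:A\in\mathcal M,\ \mu\geq0\}
\]
lies in $[1,\infty)$. Hadamard's theorem \cite{OR} states that a $\mathcal C^1$ self-map of $\R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. Applied to $F+\mu I$, it yields an inverse whose derivative has norm at most $M/(1+\mu)$. Hence $F+\mu I$ is $(1+\mu)/M$-expansive for every $\mu\geq0$. By Lemma \ref{lem-angle}, Assumption \ref{asu-F} holds with $\delta=m=1/M$. By Lemma \ref{lem-order}, we may take $\alpha_0=1/(3M)$.
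\end{proof}

The half-line $(-\infty,0]$ must be excluded, because a linear map with such an eigenvalue is not asymptotically stable at any order.

\subsection{Games with constraints}
Let agent $i$ be restricted to a nonempty closed convex set $X_i$. Put $X=\prod_iX_i$, let $\Pi$ be the projection onto $X$, and let $V=(\nabla_{x_i}f_i)_i$. The map $V$ is a \emph{uniform $P$-function} \cite{FP} if, for some $m>0$,
\begin{equation}\label{P}
\max_i\inner{V_i(x)-V_i(x')}{x_i-x_i'}\geq m\norm{x-x'}^2,\qquad\forall x,x'\in X.
\end{equation}
This is a standard condition for uniqueness of the Nash equilibrium. It covers \eqref{cyclic} and every linear complementarity problem whose matrix has positive principal minors. In the following method, agent $i$ uses only $V_i$ and the projection onto $X_i$.

\begin{cor}\label{cor-game}
Let $V$ be $L$-Lipschitz on $X$ and satisfy \eqref{P} with $m\leq L$. If $\alpha\leq m/(9L)$, then for every solution of
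\[
{}^C\!D^\alpha_{\ell,\psi}z=-\beta\big(V(x)+L(z-x)\big),\qquad x=\Pi z,
\]
the point $x(t)$ converges to the unique Nash equilibrium at the rate $O(\Psi(t)^{-\alpha})$.
\end{cor}
\begin{proof}
The field $F(z)=V(\Pi z)+L(z-\Pi z)$ is Robinson's normal map \cite{Rob}, and it is $2L$-Lipschitz. By \eqref{P}, each $f_i$ is convex in $x_i$. So $x\in X$ is a Nash equilibrium exactly when $-V(x)$ is normal to $X$ at $x$, that is, when $x=\Pi z$ for a zero $z$ of $F$.

Write $\Delta$ for the increment of a quantity between two points $z,z'$. For $\mu\geq0$, put
\[
w\triangleq\Delta F+\mu\Delta z=\Delta V+\mu\Delta x+(L+\mu)\Delta(z-x).
\]
Projections are firmly nonexpansive, so $\inner{\Delta(z_i-x_i)}{\Delta x_i}\geq0$ for each $i$. For the index supplied by \eqref{P}, we get $\inner{w_i}{\Delta x_i}\geq m\norm{\Delta x}^2$, and hence $\norm w\geq m\norm{\Delta x}$. Therefore
\[
(L+\mu)\norm{\Delta z}=\norm{w-\Delta V+L\Delta x}\leq\norm w+2L\norm{\Delta x}\leq\frac{3L}m\norm w.
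\]
By Lemma \ref{lem-angle}, $F$ is expansive and angle-bounded with $\delta=m/(3L)$. Now apply Lemma \ref{lem-order} and Theorem \ref{thm-main}.
\end{proof}

\section{The restriction on the order}\label{sec-order}
One might expect Theorem \ref{thm-main} to hold under the linear condition \eqref{linear}. It does not, for any $\alpha$. The obstruction comes from three oscillating coordinates, each of which can be recovered from the others.

\begin{thm}\label{thm-counter}
For every $\alpha\in(0,1)$, there is a map $F:\R^7\to\R^7$ that satisfies Assumption \ref{asu-F}(1--3) with some $c<\cos(\alpha\pi/2)$, and for which \eqref{flow} has a solution without a limit.
\end{thm}
\begin{proof}
Take $\psi(t)=t$, $\ell=0$ and $\beta=1$, and identify $\R^7$ with $\C^3\times\R$. Let $A$ be diagonal, with entries $\lambda_j=-(\ii j)^\alpha$ for $j=1,2,3$ and $\lambda_4=1$. The solution of ${}^C\!D^\alpha z=-Az$ with initial value $(1,1,1,1)$ has coordinates $z_j(t)=\calE_\alpha(-\lambda_jt^\alpha)$. Inverting the Laplace transform $s^{\alpha-1}/(s^\alpha+\lambda_j)$ gives $z_j=\alpha^{-1}e^{\ii jt}+r_j$ for $j\leq3$, and $z_4=r_4$, where
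\[
r_j(t)=\frac{\sin\alpha\pi}\pi\int_0^\infty\frac{e^{-st}\lambda_js^{\alpha-1}}{(s^\alpha e^{\ii\alpha\pi}+\lambda_j)(s^\alpha e^{-\ii\alpha\pi}+\lambda_j)}\,ds.
\]
The denominators do not vanish. Thus all four integrands have modulus comparable to $e^{-st}s^{\alpha-1}/(1+s^{2\alpha})$, and the fourth is positive. It follows that $r_j(t)\to0$, so $z$ has no limit. It also follows that $|r_j(t)-r_j(t')|\leq C|z_4(t)-z_4(t')|$. Hence there are Lipschitz functions $b_j:\R\to\C$ with $b_j(z_4(t))=r_j(t)$.

For $j\leq3$, let $u_j(x)$ be the projection of $\alpha(x_j-b_j(x_4))$ onto the closed unit disc, so that $u_j(z(t))=e^{\ii jt}$. Define
\[
\Theta(x)\triangleq\Big(b_1(x_4)+\frac{u_3\bar u_2}\alpha,\ b_2(x_4)+\frac{u_3\bar u_1}\alpha,\ b_3(x_4)+\frac{u_1u_2}\alpha,\ x_4\Big).
\]
This map is Lipschitz and satisfies $\Theta(z(t))=z(t)$. For $j\leq3$, its $j$th coordinate does not depend on $x_j$. Put $F=A+\varepsilon(I-\Theta)$. Then $z$ solves \eqref{flow}, and $F$ is Lipschitz and expansive for small $\varepsilon>0$.

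It remains to estimate the angle. For a unit vector $v$, put $\Phi(v,w)=\inner wv+\gamma\norm w$. We have
\[
\Phi(v,Av)=(1+\gamma)v_4^2+\gamma\Big(\norm{Av}-\sum_{j=1}^4|\lambda_j||v_j|^2\Big)\geq0.
\]
Since $|\lambda_1|,|\lambda_2|,|\lambda_3|$ are distinct, equality holds exactly on $Z=Z_1\cup Z_2\cup Z_3$, where $Z_j$ is the unit circle in the $j$th coordinate. For $x\neq y$, put
\[
v=\frac{x-y}{\norm{x-y}},\qquad q=\frac{\Theta(x)-\Theta(y)}{\norm{x-y}},\qquad w=\frac{F(x)-F(y)}{\norm{x-y}}=Av+\varepsilon(v-q).
\]
The vector $q$ is bounded uniformly in $x,y$. By convexity of the norm,
\[
\Phi(v,w)\geq\Phi(v,Av)+\varepsilon\inner{\xi(v)}{v-q},\qquad\xi(v)\triangleq v+\gamma\frac{Av}{\norm{Av}}.
\]
On $Z_j$, only the $j$th coordinate of $\xi(v)$ is nonzero, and $\inner{\xi(v)}v=1-\gamma^2$. Since $\Theta_j$ does not depend on $x_j$, we also have $|q_j|\leq C\operatorname{dist}(v,Z_j)$. So there is an open neighborhood of $Z$, independent of $\varepsilon$, on which $\Phi(v,w)\geq\varepsilon(1-\gamma^2)/2$. On the rest of the unit sphere, $\Phi(v,Av)$ has a positive minimum. Thus, for a small fixed $\varepsilon$, the quantity $\Phi(v,w)$ is bounded below by a positive constant. As $w$ is bounded, \eqref{angle} holds with some $c<\gamma$.
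\end{proof}

\begin{rem}
The usual remedies for rotation cannot replace fractional memory when $c>0$. Consider a method with finitely many state vectors and constant scalar coefficients, such as the heavy ball, extragradient or optimistic method. On $F(x)=\lambda x$, $x\in\C$, it acts through a matrix polynomial $M(\lambda)$, and $1$ is an eigenvalue of $M(0)$. The product of the eigenvalues that tend to $1$ as $\lambda\to0$ is holomorphic near $0$. It is either identically $1$, or of the form $1+b\lambda^n+\cdots$ with $b\neq0$. The sector $\operatorname{Re}\lambda\geq-c|\lambda|$ has opening greater than $\pi$, so in the second case it contains a ray on which $\operatorname{Re}(b\lambda^n)>0$. In both cases, $M(\lambda)$ has spectral radius at least $1$ for arbitrarily small nonzero $\lambda$ in the sector. Hence no choice of coefficients depending only on $c$ and $L$ is asymptotically stable for all $m>0$.
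\end{rem}

\section{The design of the numerical methods}\label{sec-num}

\subsection{An explicit scheme on the infinite horizon}
Let $\ell=t_0<t_1<\cdots$ tend to infinity, and put $\psi_j=\psi(t_j)$ and $x_0=z_0$. We use the predictor of the Adams--Bashforth--Moulton method of \cite{HR}:
\begin{equation}\label{scheme}
x_n=x_0-\frac\beta{\Gamma(\alpha+1)}\sum_{j<n}\big[(\psi_n-\psi_j)^\alpha-(\psi_n-\psi_{j+1})^\alpha\big]F(x_j).
\end{equation}
Each step needs one new evaluation of $F$. The relevant measure of the step size is
\[
\eta\triangleq\beta L\sup_j(\psi_{j+1}-\psi_j)^\alpha.
\]
In the normalized case, the cells $J_j=[t_j,t_{j+1})$ satisfy $|J_j|^\alpha\leq\eta$. For a continuous function $g$, let $g^\flat$ equal $g(t_j)$ on $J_j$. Then $x_n=x(t_n)$, where
\begin{equation}\label{interpolant}
x(t)=x_0-I^\alpha\big(\one_{[0,\infty)}F(x)^\flat\big)(t).
\end{equation}
On a bounded interval, $x-x_0$ is a finite combination of the functions $(t-t_j)_+^\alpha$. Since $\rho<\alpha+1/2$, the function $x$ agrees there with an element of $H^\rho$.

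\begin{lem}\label{lem-sample}
Let $c<c_\alpha$. There is $\eta_0=\eta_0(\alpha,c)>0$ such that the following holds in the normalized case whenever $\eta\leq\eta_0$. Let $T$ be a mesh point, let $h\in H^\sigma$ be causal, and let $G$ be $2$-Lipschitz, $c$-angle-bounded and expansive, with $G(0)=0$. Suppose that a causal function $u\in L^2_{\rm loc}$ agrees on $[0,T]$ with an element of $H^\rho$, and that
\[
u=I^\alpha(h+e-G(u))\ \text{ on }(-\infty,T],\qquad e\triangleq\one_{[0,T)}\big(G(u)-G(u)^\flat\big).
\]
Then $u$ agrees on $(-\infty,T]$ with a function $v\in H^\rho$ that satisfies
\[
\partial^\alpha v+G(v)=h+e,\qquad[v]_\rho+[G(v)]_\sigma\leq2K[h]_\sigma.
\]
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{sample}
[\one_{[0,T)}(g-g^\flat)]_\sigma\leq C\eta[g]_\rho,\qquad\forall g\in H^\rho.
\end{equation}
Let $g_j=\one_{J_j}(g-g(t_j))$, and let $S_j$ be the double integral in \eqref{morrey} for $g$ on $J_j$. In \eqref{gagliardo}, separate the pairs inside $J_j$ from those with one point outside. Together with \eqref{morrey}, this gives
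\[
[g_j]_\sigma^2\leq C|J_j|^{2\alpha}S_j+C|J_j|^\alpha\sup\norm{g_j}^2\leq C\eta^2S_j.
\]
For each pair $t,s$, at most two of the differences $g_j(t)-g_j(s)$ are nonzero. Hence $[\sum g_j]_\sigma^2\leq2\sum[g_j]_\sigma^2\leq C\eta^2[g]_\rho^2$, which is \eqref{sample}.

In particular, $e\in H^\sigma$. Let $v$ be the response of $G$ to $h+e$. It agrees with $u$ up to time $T$, and it lies in $H^\rho$ by Propositions \ref{prop-causal} and \ref{prop-key}. Applying \eqref{sample} to $G(v)$, we obtain
\[
[v]_\rho+[G(v)]_\sigma\leq K[h]_\sigma+CK\eta[v]_\rho.
\]
Take $\eta_0=1/(2CK)$.
\end{proof}

\begin{thm}\label{thm-scheme}
Suppose that $F$ satisfies Assumptions \ref{asu-F}(1,2) and \ref{asu-zero}, with $c<c_\alpha$, and let $\eta\leq\eta_0$.
\begin{enumerate}
\item The iterates \eqref{scheme} satisfy $F(x_n)\to0$.
\item If Assumption \ref{asu-F}(3) also holds, then $x_n\to y_*$. Moreover, $\sup_{n\geq0}\norm{x_n-z(t_n)}\to0$ as the mesh is refined so that $\eta\to0$.
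\end{enumerate}
\end{thm}
\begin{proof}
(1) We follow the proof of Theorem \ref{thm-general}, taking for $T$ a mesh point. Let $u$ equal $\phi z_0$ before time $0$, and afterwards the interpolant \eqref{interpolant} for the field $G=F+\mu I$. Lemma \ref{lem-sample} applies with $h$ from \eqref{past}, and gives \eqref{holder} for $u$. Finitely many iterates depend continuously on $\mu$, so \eqref{holder} holds for $F$ and $x(\cdot)$ on $[0,\infty)$. As before, $F(x(t))\to0$.

(2) The first claim follows from $m\norm{x_n-y_*}\leq\norm{F(x_n)}$. The interpolant solves the perturbed equation with $p=F(x)-F(x)^\flat$, and $\norm p\leq CR\eta^{1/2}$ by \eqref{holder}. For $t\geq T$, estimate \eqref{iss} gives $\norm{x(t)-z(t)}\leq C'R(E(T)+\eta^{1/2})$, where $C'$ also depends on $L/m$. For $t\leq T$, Gronwall's inequality gives the bound $CR\eta^{1/2}\calE_\alpha(T^\alpha)$. Let $\eta\to0$ and then $T\to\infty$.
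\end{proof}

\subsection{Complexity}
We now count evaluations of $F$. The second part of the next theorem uses geometrically decreasing regularization, a device known from convex optimization \cite{AH}.

\begin{thm}\label{thm-upper}
Suppose that $F$ satisfies Assumptions \ref{asu-F}(1,2) and \ref{asu-zero}, with $c<c_\alpha$. Choose equally spaced $\psi_j$ with $\eta=\eta_0$.
\begin{enumerate}
\item If $F$ is $m$-expansive and $n\geq C(L/m)^{1/\alpha}$, then $\min_{j<n}\norm{F(x_j)}\leq\frac12\norm{F(x_0)}$. Restarting from the best iterate therefore reduces the residual by a factor $\varepsilon$ with $O((L/m)^{1/\alpha}\log(1/\varepsilon))$ evaluations.
\item Without expansivity, there is a deterministic method, using only $\alpha,c,L$ and values of $F$, that finds a point with $\norm{F(x)}\leq\varepsilon$ within $C(LR/\varepsilon)^{1/\alpha}$ evaluations, for every $0<\varepsilon\leq LR$.
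\end{enumerate}
\end{thm}
\begin{proof}
(1) In the normalized case, put $T=t_n=n\eta_0^{1/\alpha}$. Apply Lemma \ref{lem-sample} with
\[
u=\one_{[0,\infty)}(x-x_0),\qquad G(w)=F(x_0+w)-F(x_0),\qquad h=-\one_{[0,T)}F(x_0).
\]
By \eqref{gagliardo}, $[\one_{[0,T)}]_\sigma=CT^{\alpha/2}$ and $m[v]_\sigma\leq[G(v)]_\sigma$. Hence
\[
[v]_\rho+m[v]_\sigma\leq CT^{\alpha/2}\norm{F(x_0)}.
\]
On $(0,T)$ we have $\partial^\alpha v=-F(x)^\flat$. Split $\partial^\alpha v$ at the frequency $|\omega|=\Omega$. The high part has $L^2$ norm at most $\Omega^{-\sigma}[v]_\rho$. By the Cauchy--Schwarz inequality, the low part has supremum norm at most $C\Omega^{3\alpha/2}[v]_\sigma$. Taking $\Omega=b/T$ gives
\[
\min_{j<n}\norm{F(x_j)}\leq T^{-1/2}\norm{\partial^\alpha v}_{L^2(0,T)}\leq C\Big(b^{-\sigma}+\frac{b^{3\alpha/2}}{mT^\alpha}\Big)\norm{F(x_0)}.
\]
Fix $b$ with $Cb^{-\sigma}\leq1/4$. The other term is at most $1/4$ once $mT^\alpha=m\eta_0n^\alpha$ exceeds a constant depending only on $\alpha$ and $c$.

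(2) Put $\mu_j=2^{-j}L$ and $F_j(x)=F(x)+\mu_j(x-z_0)$. By Lemma \ref{lem-angle}, $F_j$ is $2L$-Lipschitz, $c$-angle-bounded and $\delta\mu_j$-expansive. We construct points $w_j$ with $\norm{F_j(w_j)}\leq\mu_jR$, starting from $w_0=z_0$. Given $w_j$, the identity $\norm{F_j(y_*)}=\mu_jR$ implies $\norm{w_j-y_*}\leq2R/\delta$, and so $\norm{w_j-z_0}\leq3R/\delta$. Consequently,
\[
\max\{\norm{F(w_j)},\norm{F_{j+1}(w_j)}\}\leq4\mu_jR/\delta.
\]
Applying part (1) to $F_{j+1}$ a total of $\lceil\log_2(8/\delta)\rceil$ times, starting from $w_j$, produces $w_{j+1}$ at a cost of at most $C2^{j/\alpha}$ evaluations. Sum these costs up to the first $j$ with $4\mu_jR/\delta\leq\varepsilon$.
\end{proof}

\subsection{A lower bound}
The exponent $1/\alpha$ grows as $c\to1$, and this cannot be avoided. The proof combines a Markov inequality at a corner, of a type going back to Szeg\H o \cite{Sze}, with Nemirovsky's rotation argument \cite{Nem}. A related link between corner angles and rates is used in \cite{Yar} for quadratic minimization.

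\begin{thm}\label{thm-lower}
Let $0\leq c<1$, $N\geq1$ and $L,R>0$. There is a dimension $d$ with the following property. For every deterministic method that evaluates $F$ at $N$ points and then outputs a point $x$, there is an affine map $F$ on $\R^d$ that satisfies Assumption \ref{asu-F}(1,2), has a zero within distance $R$ of the initial point, and obeys
\[
\norm{F(x)}\geq\frac{LR}{10\,(2N+3)^a}.
\]
\end{thm}
\begin{proof}
Take $L=R=1$ and initial point $0$. Put $n=2N+3$, $\varepsilon=n^{-a}/10$ and
\[
\Sigma\triangleq\{\lambda\in\C:|\lambda|\leq1,\ \operatorname{Re}\lambda\geq-c|\lambda|\}.
\]
Let $q$ be a polynomial of degree at most $n$ with $|q|\leq M$ on $\Sigma$. Since $[0,1]\subset\Sigma$, Bernstein's growth estimate gives $|q|\leq(3+\sqrt8)^nM\leq6^nM$ on the unit disc. The map $w=(-\lambda)^{1/a}$ sends the part of the disc outside $\Sigma$ onto the right half-disc, in which the harmonic measure of the arc is at most $4|w|/\pi$. By the maximum principle for $\log|q|$, we get $|q|\leq6^{4/\pi}M\leq10M$ on the circle $|\lambda|=n^{-a}$. Cauchy's estimate gives $|q'(0)|\leq10n^aM$.

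Thus $\max_\Sigma|\lambda P(\lambda)|\geq\varepsilon$ for every real polynomial $P$ of degree less than $n$ with $P(0)=1$. By the minimax theorem, there is a probability measure $\nu$ on $\Sigma$ with $\int|\lambda P|^2d\nu\geq\varepsilon^2$ for all such $P$. Only finitely many moments are involved, so by Carath\'eodory's theorem we may take $\nu$ finitely supported. We discard any atom at $0$.

Let $A$ be multiplication by $\lambda$ on the Euclidean space $L^2(\nu;\C)$, let $b=A1$, and put $F(x)=Ax-b$. Then $\norm A\leq1$, the zero of $F$ has norm at most $1$, and
\[
\inner{Av}v\geq-c\int|\lambda||v|^2d\nu\geq-c\norm{Av}\norm v.
\]
Let $\calK_j$ be the real span of $b,Ab,\dots,A^{j-1}b$. By the choice of $\nu$, we have $\norm F\geq\varepsilon$ on $\calK_{2N+2}$. Since $A$ is invertible, this also shows that $\calK_j\neq\calK_{j+1}$ for $j\leq2N+2$.

Suppose that the first $j$ queries lie in $\calK_{2j}$, where $0\leq j\leq N$. Let $x$ be the next query, or the output if $j=N$. Choose an orthogonal map $U$ that fixes $\calK_{2j+1}$ pointwise and satisfies $x\in U\calK_{2j+2}$. Replace $A$ by $UAU^{-1}$. This preserves $b$, the earlier answers and all the properties above, and it replaces each $\calK_i$ by $U\calK_i$. By induction, the output lies in $\calK_{2N+2}$ for the final map.
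\end{proof}

By Lemma \ref{lem-order}, we may take $\alpha=a/\sqrt2$ in Theorem \ref{thm-upper}. Up to constants, the dimension-free deterministic complexity of the class \eqref{angle} therefore lies between $(LR/\varepsilon)^{1/a}$ and $(LR/\varepsilon)^{\sqrt2/a}$, where $1/a=\pi/(2\arccos c)$.

\section{Conclusions}\label{sec-concl}
Lowering the order of a $\psi$-Caputo gradient method slows it down and lets it solve problems that are further from monotone. Every Lipschitz, angle-bounded problem with a solution is handled by some order, both in continuous time and by an explicit scheme. The loss of speed is necessary for all deterministic methods, up to a factor $\sqrt2$ in the exponent.

Three questions remain open. The first is the exact threshold on $c$ in Theorem \ref{thm-main}, which we have placed in the interval $[c_\alpha,\cos(\alpha\pi/2))$. The second is the exact complexity exponent, between $1/a$ and $\sqrt2/a$. The third is whether the trajectory itself converges in the setting of Theorem \ref{thm-general}, where we have proved only that the residual tends to zero.

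\end{document}
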